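# Rank-Free Minimax Rates for Factorized Spectral Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A structural assumption on the dynamics is useful to the extent that it reduces the interaction needed for control. Wu and Li (2026) model the transition kernel by a rank-$d$ CP decomposition with Lipschitz state, action and next-state encoders. With $D$ the larger of the state and action dimensions, they bound the metric entropy by $O(d\epsilon^{-D})$ and the squared representation error by $O(\mathrm{poly}(d)\,n^{-1/D})$. They give no lower bounds, and their guarantee for exploration is conditional. We determine the optimal rates under the same norm bounds and show that none depends on the rank, which may be infinite. The entropy is $\Theta(\epsilon^{-D})$, even with an unknown Tucker core, and the minimax squared error is $\Theta(n^{-2/(D+2)})$. At any fixed horizon, the minimax regret over $K$ episodes is $\widetilde\Theta(K^{(D+1)/(D+2)})$. A polynomial-time algorithm attains this regret, with polynomial dependence on the horizon and without a simulator or any coverage or incoherence condition. For a joint state-action encoder, all three lower bounds hold with the sum of the two dimensions in place of $D$.

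## 1 Introduction

The cost of continuous control grows quickly with dimension. For a Lipschitz MDP with state dimension $d_s$ and action dimension $d_a$, the optimal regret exponent is governed by $D_{\rm sum}=d_s+d_a$ [Slivkins, 2014; Song and Sun, 2019; Sinclair et al., 2019]. Encoding states and actions separately raises the prospect of paying only for $D=\max(d_s,d_a)$.

Wu and Li [2026] take this route with FaStR, which represents the transition kernel by three encoders. Their main theorem bounds the log covering number of the factored class by the sum of those of the three encoder classes. From it they derive a sufficient sample size for representation learning. Three questions remain:

- Must the bound grow with the feature dimension $d$?
- Is the joint class really harder, given that their comparison is between two upper bounds?
- Does the saving survive when the agent collects its own data? Their LSVI-UCB statement assumes a uniform approximation property that their representation bound does not supply.

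We answer all three. The source of the saving is that small changes in different arguments of the kernel have a multiplicatively small joint effect, whatever the rank. Our results are the following.

1. **A sharp covering theorem without the rank.** The entropy of the factored class is $\Theta(\epsilon^{-D})$ uniformly over $1\le d\le\infty$, with no logarithmic factor. The upper bound holds for any fixed number of encoders coupled by any bounded multilinear form.
2. **A minimax separation for representation learning.** Squared error $\epsilon^2$ takes $\Theta(\epsilon^{-D-2})$ samples for the factored class and $\Theta(\epsilon^{-D_{\rm sum}-2})$ for the joint class.
3. **Optimal online exploration.** A new algorithm, anchored chaining, has regret $\widetilde O(H^4K^{(D+1)/(D+2)})$ over $K$ episodes of length $H$. The exponent of $K$ is optimal.

| | Factored, Wu and Li | Factored, this paper | Joint, this paper |
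|---|---|---|---|
| Log covering number | $O(d\epsilon^{-D})$ | $\Theta(\epsilon^{-D})$ | $\Theta(\epsilon^{-D_{\rm sum}})$ |
| Squared $L_2$ error | $O(\mathrm{poly}(d)n^{-1/D})$ for $D\ge3$ | $\Theta(n^{-2/(D+2)})$ | $\Theta(n^{-2/(D_{\rm sum}+2)})$ |
| Regret at fixed $H$ | conditional | $\widetilde\Theta(K^{\frac{D+1}{D+2}})$ | $\Omega(K^{\frac{D_{\rm sum}+1}{D_{\rm sum}+2}})$ |

## 2 Preliminaries

Let $\mathcal S\subseteq[0,1]^{d_s}$ and $\mathcal A\subseteq[0,1]^{d_a}$ be compact, with $d_s,d_a\ge1$. Distances $|x-y|$ are in the maximum norm. The kernel has density $P(s'|s,a)$ with respect to a probability measure $\nu$. Observed rewards lie in $[0,1]$ and have mean $r(s,a)$. Lower bounds and running times refer to the full cubes.

**Encoder classes.** Fix $B>1$ and $L>0$. Let $\mathcal F_d(X)$ be the set of maps $f:X\to\mathbb R^d$ with $\|f(x)\|_2\le B$ and $\|f(x)-f(y)\|_2\le L|x-y|$, where $\mathbb R^\infty$ means $\ell_2$. Following Wu and Li, define

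$$
\begin{aligned}
\mathcal G_{\rm fac}&=\{(\phi_s(s)\odot\phi_a(a))^\top m(s'):\ \phi_s,m\in\mathcal F_d(\mathcal S),\ \phi_a\in\mathcal F_d(\mathcal A)\},\\
\mathcal G_{\rm joint}&=\{\varphi(s,a)^\top m(s'):\ \varphi\in\mathcal F_d(\mathcal S\times\mathcal A),\ m\in\mathcal F_d(\mathcal S)\}.
\end{aligned}
$$

An MDP is *CP-factored* if $P\in\mathcal G_{\rm fac}$ and $r=(\phi_s\odot\phi_a)^\top\theta_r$ for the same encoders, with $\|\theta_r\|_2\le B$. A *joint* MDP is defined in the same way with $\varphi$. We write $D_{\mathcal G}=D$ for the factored class and $D_{\mathcal G}=D_{\rm sum}$ for the joint class.

Covering numbers $\mathcal N$ are in the uniform norm. Unless stated otherwise, constants depend only on $d_s,d_a,B,L$. They never depend on $d$.

**Representation error.** Given $n$ independent transitions with $(s,a)\sim\rho$, the risk of a score $g$ is

$$\mathcal L(g)=\mathbb E_\rho\int (P(s'|s,a)-g(s,a,s'))^2\,d\nu(s').$$

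Up to a term that does not involve $g$, this is the mean of the per-sample loss

$$\Phi_g(s,a,s')=-2g(s,a,s')+\int g(s,a,u)^2\,d\nu(u).$$

**Online interaction.** The agent knows neither $P$ nor $r$. It plays $K$ episodes of length $H$ with discount $\gamma\in(0,1]$, from arbitrary initial states $s_1^t$. Put

$$\mathcal TV(s,a)=r(s,a)+\gamma\mathbb E[V(s')\mid s,a],\qquad Q_h^*=\mathcal TV_{h+1}^*,\qquad V_h^*=\max_aQ_h^*,\qquad V^*_{H+1}=0.$$

The gap is $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)\ge0$. If $\pi_t$ is the policy of episode $t$, the regret is $\mathrm{Reg}(K)=\sum_{t\le K}(V_1^*-V_1^{\pi_t})(s_1^t)$.

## 3 Method

### 3.1 The Anchored Chaining Framework

**Mixed differences.** The algorithm does not recover the encoders. It uses only the following property. Here $F(s,a)$ stands for either $r(s,a)$, with the absolute value as norm, or $P(\cdot|s,a)$, with the $L_1(\nu)$ norm.

**Assumption 1 (Mixed Lipschitz MDP).** For known $\lambda\ge1$ and $\zeta\in[0,1]$, both choices of $F$ satisfy

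$$\|F(s,a)-F(\tilde s,\tilde a)\|\le\lambda(|s-\tilde s|+|a-\tilde a|),\tag{1}$$

$$\|F(s,a)-F(\tilde s,a)-F(s,\tilde a)+F(\tilde s,\tilde a)\|\le\lambda\max\{|s-\tilde s|\,|a-\tilde a|,\ \zeta\}.\tag{2}$$

Every CP-factored MDP satisfies this with $\zeta=0$ and $\lambda=\max\{1,B^2L,BL^2\}$. Indeed, the four-term difference of the feature is $(\phi_s(s)-\phi_s(\tilde s))\odot(\phi_a(a)-\phi_a(\tilde a))$, and both conditions follow from $\|u\odot v\|_2\le\|u\|_2\|v\|_2$. The only property of $m$ used is $\int\|m\|_2\,d\nu\le B$.

The parameter $\zeta$ allows for misspecification. An MDP that is uniformly within $\zeta$ of a CP-factored one satisfies (2) for $\lambda\ge BL^2+4$.

**Estimating along a chain.** Take actions $a_0^\circ,\dots,a_\ell^\circ$, called anchors, with $|a_j^\circ-a|\le2^{-j}$. Then

$$F(s,a)\approx F(s,a_0^\circ)+\sum_{j=1}^{\ell}\bigl[F(s,a_j^\circ)-F(s,a_{j-1}^\circ)\bigr].$$

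By (2), with $\zeta\le 2^{-\ell}$, the $j$th difference varies by only $O(2^{-\ell})$ over a state cell of diameter $2^{j-\ell}$. Comparisons between nearby actions can therefore be shared across large regions of states. At scale $j$ there are about $2^{(\ell-j)d_s+jd_a}\le2^{\ell D}$ differences to learn.

**Choosing anchors that are cheap to play.** A fixed grid of anchors can force the agent to play actions with constant gap. We take as anchors actions that were earlier certified to be nearly optimal. The function $Q_h^*$ inherits (2) with constant $\lambda H$, and $V_h^*$ cancels from the four-term difference of $\Delta_h$. Since $\Delta_h(x,a)\ge0$, we get the *exchange inequality*

$$\Delta_h(s,a^\circ)\le\Delta_h(s,a)+\Delta_h(x,a^\circ)+\lambda H\max\{|s-x|\,|a-a^\circ|,\ \zeta\}.\tag{3}$$

Thus if $a$ is good at $s$ and $a^\circ$ is good at $x$, then $a^\circ$ is good at $s$ whenever the *product* of the two distances is small. Appendix B gives the full algorithm.

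### 3.2 Optimal Representation and Exploration Efficiency

We first find the size of the factored class, then its minimax estimation error, and finally its minimax regret.

**Step 1: the exact order of the entropy.** Let $p\ge2$, and let $X_1,\dots,X_p$ be compact subsets of unit cubes of dimension at most $D$. Let $\mathcal M$ consist of all functions $\Lambda(f_1(x_1),\dots,f_p(x_p))$ such that:

- each $f_e$ is an $L$-Lipschitz map from $X_e$ into the radius-$B$ ball of a real Hilbert space;
- $\Lambda$ is multilinear and $|\Lambda(u_1,\dots,u_p)|\le\prod_e\|u_e\|$.

The Hilbert spaces and the form $\Lambda$ may vary from one member of $\mathcal M$ to another.

**Theorem 3.1 (Rank-free covering numbers).**

*(i) For $0<\epsilon\le1$, $\ \log\mathcal N(\mathcal M,\epsilon)\le C(p,D,B,L)\,\epsilon^{-D}$.*

*(ii) There are $c,C,\epsilon_0>0$ such that, for every $1\le d\le\infty$, $\epsilon\le\epsilon_0$ and $\mathcal G\in\{\mathcal G_{\rm fac},\mathcal G_{\rm joint}\}$,*

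$$c\,\epsilon^{-D_{\mathcal G}}\le\log\mathcal N(\mathcal G,\epsilon)\le C\epsilon^{-D_{\mathcal G}}.$$

*In contrast, $\log\mathcal N(\mathcal F_d([0,1]^D),\epsilon)\ge c\,d\,\epsilon^{-D}$.*

*Proof.* See Appendix C.2. ∎

By the last inequality, any bound obtained by covering the encoders one at a time loses a factor $d$. Part (i) also covers dense Tucker scores $\phi_s(s)^\top M(s')\phi_a(a)$ with $M$ bounded and Lipschitz in Frobenius norm. At these norms, restricting $M$ to be diagonal does not change the order of the entropy.

**Step 2: from entropy to minimax error.**

**Theorem 3.2 (Minimax representation error).** *Let $\mathcal G$ be either class.*

*(i) Let $\rho,\nu$ be arbitrary and let $P\le B_g$, where $B_g\ge B^3$. Let $\hat g$ minimize the empirical mean of $\Phi_g$ over a smallest $n^{-1/(D_{\mathcal G}+2)}$-net contained in $\mathcal G$. With probability at least $1-\delta$,*

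$$\sqrt{\mathcal L(\hat g)}\le\inf_{g\in\mathcal G}\sqrt{\mathcal L(g)}+CB_g\left(n^{-1/(D_{\mathcal G}+2)}+\sqrt{\frac{\log(2/\delta)}n}\right).$$

*(ii) For uniform $\rho,\nu$ and $2\le d\le\infty$, every estimator has $\mathbb E\mathcal L(\hat g)\ge c\,n^{-2/(D_{\mathcal G}+2)}$ for some kernel $P\in\mathcal G$.*

*Proof.* See Appendix C.3. ∎

The sufficient sample size for squared error $\epsilon^2$ falls from the order $\epsilon^{-2D}$ of Wu and Li to $\epsilon^{-D-2}$. The ratio of the minimax sample sizes of the two classes is $\Theta(\epsilon^{-\min(d_s,d_a)})$. The separation is therefore real, and its exponent is half that of the ratio of their two upper bounds.

**Step 3: from estimation to control.**

**Theorem 3.3 (Minimax regret).**

*(i) Under Assumption 1, anchored chaining runs in time polynomial in $K$ and $H$ and satisfies*

$$\mathbb E\,\mathrm{Reg}(K)\le C_D\,\lambda^2H^4\log^4(2KH)\left(K^{\frac{D+1}{D+2}}+\zeta K\right),$$

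*where $C_D$ depends only on $D$. In particular, this holds with $\zeta=0$ for CP-factored MDPs of every rank.*

*(ii) Let $3\le d\le\infty$, take either the CP-factored or the joint MDPs, and let initial states be independent and uniform. For every algorithm, the worst-case expected suboptimality of the policy it outputs after $K$ episodes is at least $c\,(KH)^{-1/(D_{\mathcal G}+2)}$. Its worst-case expected regret is at least $cK(KH)^{-1/(D_{\mathcal G}+2)}$.*

*Proof.* See Appendices C.4 and C.5. ∎

Suppose $\zeta=0$ and initial states are i.i.d. Then the policy of a uniformly chosen episode has expected suboptimality at most $\epsilon$ after $\widetilde O((\lambda^2H^4/\epsilon)^{D+2})$ episodes. At fixed $H$, joint MDPs need $\Omega(\epsilon^{-D_{\rm sum}-2})$ episodes, already at rank three. The infinite-horizon problem with $\gamma<1$ and resets is covered by taking $H=\lceil(1-\gamma)^{-1}\log\frac1{(1-\gamma)\epsilon}\rceil$, which adds error at most $\epsilon$.

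## 4 Related Work

**Factored scores and densities.** The closest work is Wu and Li [2026], whose model and risk we use. Zhao and Li [2026] give an additive Rademacher bound for two-encoder scores, with an explicit factor $d$. Vandermeulen and Ledent [2021] and Chhor et al. [2024] obtain low-dimensional $L_1$ rates for low-rank densities. The latter rates necessarily depend on the rank, in a model without our Euclidean bounds on the factors. Xu [2026] obtains nearly minimax rates for unstructured Hölder transition densities. The passage from entropy to risk in Theorem 3.2 is the classical sieve argument, and its uniformity in $d$ comes from Theorem 3.1.

**Low-rank structure in control.** Shah et al. [2020] obtain sample complexity $\widetilde O(\epsilon^{-D-2})$ for a low-rank Lipschitz $Q^*$, using a generative model, anchor states and actions, and a small discount factor. Sam et al. [2023] reach long horizons, still with a generative model and with constants depending on the rank and on matrix regularity. Their structural assumptions and ours are not nested. Bennett et al. [2024] extend FLAMBE to continuous actions with a joint encoder. Applied to CP-factored MDPs, the Lipschitz algorithms of Song and Sun [2019] and Sinclair et al. [2019] guarantee the regret exponent $(D_{\rm sum}+1)/(D_{\rm sum}+2)$. We know of no earlier online guarantee for this model with exponent $(D+1)/(D+2)$.

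**Approximation tools.** Trading resolution between variables is the sparse-grid principle of Smolyak [1963], developed for mixed Hölder matrices on partition trees by Gavish and Coifman [2012]. Lemma C.1 uses the perceptron covering argument of Zhang [2002]. It is an elementary rectangular relative of the sharper compression results of Alon and Klartag [2017].

**Exploration tools.** Our algorithm borrows the known/unknown distinction of R-max [Brafman and Tennenholtz, 2002], two-sided value certificates [Dann et al., 2019], Lipschitz envelopes [Domingues et al., 2021], and randomized estimation of action differences [Greenewald et al., 2017]. The dyadic expansion of the value function is standard in Wasserstein estimation [Weed and Bach, 2019]. Cesa-Bianchi et al. [2017] use chaining in contextual learning under different assumptions and feedback. The new ingredient is the adaptive choice of anchors, justified by (3). The lower bounds use standard bump constructions [Auer et al., 2002; Tsybakov, 2009; Slivkins, 2014].

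## 5 Discussion and Conclusion

Separate Lipschitz encoders replace $d_s+d_a$ by $\max(d_s,d_a)$ in the entropy, the minimax estimation rate and the minimax regret. At fixed Euclidean norm and Lipschitz bounds, the rank has no effect on these rates. For exploration, the mixed Lipschitz property alone is enough, so the same regret bound applies to dynamics that have no finite-rank factorization.

## References

- N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- A. Bennett, N. Kallus, and M. Oprescu. Low-rank MDPs with continuous action spaces. AISTATS, 2024.
- R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
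- J. Chhor, O. Klopp, and A. Tsybakov. Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209, 2024.
- C. Dann, L. Li, W. Wei, and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. ICML, 2019.
- O. Domingues, P. Ménard, M. Pirotta, E. Kaufmann, and M. Valko. Kernel-based reinforcement learning: A finite-time analysis. ICML, 2021.
- M. Gavish and R. Coifman. Sampling, denoising and compression of matrices by coherent matrix organization. Appl. Comput. Harmon. Anal., 2012.
- K. Greenewald, A. Tewari, P. Klasnja, and S. Murphy. Action centered contextual bandits. NeurIPS, 2017.
- T. Sam, Y. Chen, and C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. SIGMETRICS, 2023.
- D. Shah, D. Song, Z. Xu, and Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. NeurIPS, 2020.
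- S. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151, 2019.
- A. Slivkins. Contextual bandits with similarity information. JMLR, 2014.
- S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. Dokl. Akad. Nauk SSSR, 1963.
- Z. Song and W. Sun. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.
- A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
- R. Vandermeulen and A. Ledent. Beyond smoothness: Incorporating low-rank analysis into nonparametric density estimation. NeurIPS, 2021.
- J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli, 2019.
- J. Wu and D. Li. Factorized spectral representations for reinforcement learning. arXiv:2607.13498, 2026.
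- A. Xu. A Doeblin-anchored contrastive chart for learning Markov transition kernels. arXiv:2606.02232, 2026.
- T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
- Z. Zhao and S. Li. Low-interaction-rank learning: Unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.

## Appendix A. Limitations

The results concern the factored model and do not analyze FaStR's contrastive training. The estimator of Theorem 3.2 is not claimed to be computationally efficient. Rank independence holds at fixed $B$ and $L$, so a normalization that lets them grow with $d$ reintroduces $d$ into the constants. The constants are large, and the powers of $H$ and of the logarithm in Theorem 3.3 are not optimized. We report no experiments.

## Appendix B. Algorithm Details

**Cells.** The level-$i$ cells of a set $X\subseteq[0,1]^{d_X}$ are its nonempty intersections with the cubes of the dyadic partition of side $2^{-i}$. There are at most $2^{id_X}$ of them, each of diameter at most $2^{-i}$, and the partitions are nested. Cells of different levels are treated as distinct objects.

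Fix a point in each cell, and let $[x]_i$ be the point chosen in the level-$i$ cell of $x$. For a function $f$ on $X$, put

$$\delta_0f(x)=f([x]_0),\qquad\delta_if(x)=f([x]_i)-f([x]_{i-1})\quad(i\ge1).$$

Each $\delta_if$ is constant on level-$i$ cells. Write $S_i(s)$ and $A_j(a)$ for the state and action cells containing $s$ and $a$.

**Parameters.** Set

$$J_*=\bigl\lfloor-\log_2\max\{\zeta,K^{-1/(D+2)}\}\bigr\rfloor,\qquad b=6\lambda^2H(J_*+1)^2,\qquad b_J=b\,2^{-J},$$

$$\iota=1+\bigl\lceil\log\bigl(2^DHK^2(J_*+1)^3\bigr)\bigr\rceil.$$

**Observations.** After a transition, let $Y_0$ be the reward. For $k\ge1$, let $Y_k$ be the indicator vector of the level-$k$ cell of the next state. Thus $Y_k$ has at most $2^{kd_s}$ coordinates and $\|Y_k\|_1\le1$. Put $F_k(s,a)=\mathbb E[Y_k\mid s,a]$.

**Tables.** Keep one table for each triple $(h,J,k)$ with $1\le h\le H$, $1\le J\le J_*$ and $0\le k\le J$. Within a table write $\ell=J-k$. For each $j=0,\dots,\ell$, the table has two kinds of entries, all initially empty.

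- An *anchor slot* $a^\circ(S,A)$ for every state cell $S$ of level $\ell-j$ and action cell $A$ of level $j$. It is written at most once, with an element of $A$.
- A *link* for every state cell of level $\ell-j+1$ and action cell of level $j$. A link is a list of vectors. It is *full* when it has $n_{J,k}=8\iota\,2^{kd_s}4^\ell$ entries.

In this table, a pair $(s,a)$ has anchors $a_j^\circ=a^\circ(S_{\ell-j}(s),A_j(a))$ and links $(S_{\ell-j+1}(s),A_j(a))$ for $0\le j\le\ell$. The cells of the $j$th link determine the slot of $a_j^\circ$ and, if $j\ge1$, the slot of $a_{j-1}^\circ$.

**Probes.** To probe link $0$, play $a_0^\circ$ and append $Y_k$ to the link. To probe link $j\ge1$, toss a fair coin. On heads, play $a_j^\circ$ and append $2Y_k$. On tails, play $a_{j-1}^\circ$ and append $-2Y_k$.

**Estimated backups.** Call $(s,a)$ *$(h,J)$-known* if all its links in the tables $(h,J,0),\dots,(h,J,J)$ are full. For such a pair, let $\widehat F_k(s,a)$ be the sum of the averages of its links in table $(h,J,k)$. Viewing $\delta_kV$ as a vector indexed by level-$k$ cells, define

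$$\widehat{\mathcal T}_{h,J}V(s,a)=\widehat F_0(s,a)+\gamma\,\delta_0V+\gamma\sum_{k=1}^J\langle\delta_kV,\widehat F_k(s,a)\rangle .$$

**Algorithm 1 (Anchored chaining, one episode).** All ties are broken by a fixed rule.

*Planning.* Set $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, with $J$ ranging over the values for which $(s,a)$ is $(h,J)$-known, compute

$$
\begin{aligned}
\overline Q_h(s,a)&=\min\Bigl\{H,\ \min_J\bigl[\widehat{\mathcal T}_{h,J}\overline V_{h+1}(s,a)+b_J\bigr]\Bigr\},\\
\underline Q_h(s,a)&=\max\Bigl\{0,\ \max_J\bigl[\widehat{\mathcal T}_{h,J}\underline V_{h+1}(s,a)-b_J\bigr]\Bigr\},\\
\overline V_h(s)&=\inf_x\Bigl\{\max_a\overline Q_h(x,a)+\lambda H|s-x|\Bigr\},\\
\underline V_h(s)&=\sup_x\Bigl\{\max_a\underline Q_h(x,a)-\lambda H|s-x|\Bigr\}.
\end{aligned}
$$

If there is no such $J$, then $\overline Q_h(s,a)=H$ and $\underline Q_h(s,a)=0$.

*Acting.* At step $h$ in state $s$, choose $a^+\in\arg\max_a\overline Q_h(s,a)$ and set $W_h(s)=\overline Q_h(s,a^+)-\underline Q_h(s,a^+)$.

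**(a)** If $W_h(s)\le8Hb_{J_*}$, play $a^+$.

Otherwise let $J\in\{1,\dots,J_*\}$ satisfy $8Hb_J<W_h(s)\le16Hb_J$. This $J$ exists because $W_h(s)\le H\le8Hb_0$.

**(b)** If $(s,a^+)$ is $(h,J)$-known, play $a^+$.

**(c)** If not, choose a table $(h,J,k)$ in which a link of $(s,a^+)$ is not full. Write $a^+$ into every empty anchor slot of $(s,a^+)$ in that table, and probe that link.

**Running time.** The functions $\overline Q_h$ and $\underline Q_h$ are constant on each of at most $2^{(J_*+1)d_s+J_*d_a}=O(K^2)$ products of cells. Each backup involves $\widetilde O(K)$ numbers, using stored link averages. The envelopes are needed only at the chosen points of cells, and on cubes each is a minimum or maximum over finitely many cells. The running time is therefore polynomial in $K$ and $H$, with degree independent of the dimensions.

## Appendix C. Proof Details

### C.1 Conventions and Proof Architecture

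We use the cells and increments $\delta_i$ of Appendix B throughout. Centers of a cover may lie outside the class. Moving them into the class at most doubles the radius.

Appendix C.2 splits a score into blocks and covers each block as a matrix of inner products. Appendix C.3 converts entropy into risk. Appendix C.4 analyzes Algorithm 1 and uses only Assumption 1. Appendix C.5 proves the online lower bounds.

**Bumps for the lower bounds.** Put $\tau=\min\{1/2,L,\sqrt{B^2-1}\}$. If $f$ is $1$-Lipschitz and $\|f\|_2\le1$, then $\tau f$ and $(1,\tau f)$ are admissible encoders. They can be padded with zeros to any larger dimension.

Split a unit cube into subcubes $u$ of side $1/N$. The *tent* $\chi_u$ equals $2N\operatorname{dist}(x,\partial u)$ on $u$ and zero elsewhere. Its maximum is $1$. For scalars or vectors $\omega_u$ of norm at most one, put

$$f_\omega=\frac1{2N}\sum_u\omega_u\chi_u.\tag{4}$$

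This function is $1$-Lipschitz on each subcube and vanishes on their boundaries, so it is $1$-Lipschitz.

### C.2 Proof of Theorem 3.1: Rank-Free Covering Numbers

**Lemma C.1 (Matrices of inner products).** *Let $1\le M\le N$. Let $\mathcal I$ be the set of $N\times M$ matrices $(\langle u_x,v_y\rangle)$ whose vectors lie in the unit ball of some Hilbert space. In the entrywise maximum norm, for $0<\eta\le1$,*

$$\log\mathcal N(\mathcal I,\eta)\le C\,NM^{63/64}\eta^{-1/4},$$

*where $C$ is absolute.*

*Proof.* Rounding all entries gives

$$\log\mathcal N(\mathcal I,\eta)\le NM\log(3/\eta).\tag{5}$$

For a second bound, put $w=\lceil\sqrt M\rceil$ and $\alpha=\eta/2$. Divide the columns into at most $w$ groups of size at most $w$.

Fix a row $x$ and a group, and start from $z=u_x$. While some column $y$ of the group has $|\langle z,v_y\rangle|>\alpha$, replace $z$ by $z-\alpha\operatorname{sign}(\langle z,v_y\rangle)v_y$. Each replacement lowers $\|z\|^2$ by more than $\alpha^2$, so there are at most $\alpha^{-2}$ replacements. Their columns $y_i$ and signs $\sigma_i$ satisfy

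$$\Bigl|\langle u_x,v_y\rangle-\alpha\sum_i\sigma_i\langle v_{y_i},v_y\rangle\Bigr|\le\alpha\qquad\text{for every $y$ in the group.}$$

Round the Gram matrix of each group to accuracy $\alpha^2$. This adds error at most $\alpha\cdot\alpha^{-2}\cdot\alpha^2=\alpha$.

The matrix is thus determined to accuracy $\eta$ by at most $Nw$ lists and $w^3$ rounded numbers. Each list has at most $(2w+1)^{\alpha^{-2}}$ possible values. Since $w^2\le4N$,

$$\log\mathcal N(\mathcal I,\eta)\le4Nw\eta^{-2}\log(2w+1)+w^3\log(12/\eta^2)\le CNM^{3/4}\eta^{-2}.\tag{6}$$

Take the geometric mean of (5) and (6) with weights $15/16$ and $1/16$, and use $(\log(3/\eta))^{15/16}\le C\eta^{-1/8}$. ∎

**Part (i).** Put $B_0=\max(B,2L)$, so that $\|\delta_if_e\|\le B_02^{-i}$. By multilinearity, each $g\in\mathcal M$ has the absolutely convergent expansion

$$g=\sum_{\mathbf i\in\mathbb N_0^p}g_{\mathbf i},\qquad g_{\mathbf i}=\Lambda(\delta_{i_1}f_1,\dots,\delta_{i_p}f_p).$$

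For a multi-index $\mathbf i$, let $\ell$ be the sum of its entries and $q$ its second largest entry, counting ties. At most $p(q+1)^{p-1}$ multi-indices share a given pair $(\ell,q)$. To see this, choose the position of a largest entry and the other $p-1$ entries, which then determine the largest.

View $g_{\mathbf i}$ as a matrix. Its columns are the cells of a mode with index $q$, and its rows are the tuples of cells of the other modes. There are at most $M=2^{Dq}$ columns and $N=2^{D(\ell-q)}\ge M$ rows. For a fixed row, $\Lambda$ is a bounded linear functional of the column vector. By the Riesz representation theorem, $B_0^{-p}2^\ell g_{\mathbf i}$, padded with zeros, belongs to $\mathcal I$.

Fix an integer $J\ge0$. Write $t=\ell-J$, and approximate this normalized block to accuracy

$$\eta_{\mathbf i}=2^{\,t-|t|/2-q/256}.$$

If $\eta_{\mathbf i}\ge1$, use the zero matrix. If $\eta_{\mathbf i}<1$, use Lemma C.1. In the latter case $t\le q/128\le\ell/256$, so only finitely many blocks are retained. The total error is at most

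$$\sum_{\mathbf i}B_0^p2^{-\ell}\eta_{\mathbf i}\le B_0^p2^{-J}\sum_{t\in\mathbb Z}\sum_{q\ge0}p(q+1)^{p-1}2^{-|t|/2-q/256}\le C2^{-J}.$$

The cover of a retained block has log cardinality at most $C2^{DJ}2^{\beta}$, where

$$\beta=Dt-\frac{Dq}{64}-\frac t4+\frac{|t|}8+\frac q{1024}.$$

We claim that $\beta\le-|t|/8-q/256$. For $t\le0$ this follows from $D\ge1$. For $0<t\le q/128$, use $Dt\le Dq/128$ to get $\beta\le-t/8-Dq/128+q/1024$, which also implies the claim.

Summing as above, the product of the block covers has log cardinality at most $C2^{DJ}$. Choosing the least $J$ for which the error bound is at most $\epsilon$ proves (i).

**Part (ii).** For $\mathcal G_{\rm fac}$, apply (i) with $p=3$ and $\Lambda(u,v,w)=(u\odot v)^\top w$. For $\mathcal G_{\rm joint}$, apply it with $p=2$, $X_1=\mathcal S\times\mathcal A$ and $D_{\rm sum}$ in place of $D$.

For the lower bounds, let $x\in[0,1]^{D_{\mathcal G}}$ denote the higher-dimensional of $s$ and $a$ in the factored case, and $(s,a)$ in the joint case. With $\omega_u\in\{0,1\}$, the functions $\tau f_\omega(x)$ from (4) belong to $\mathcal G$: take the other factors equal to $1$. There are $2^{N^{D_{\mathcal G}}}$ of them, pairwise $\tau/(2N)$ apart. Take $N$ to be a small constant multiple of $1/\epsilon$.

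Finally, by a volume argument the unit ball of $\mathbb R^d$ contains $2^d$ points at mutual distance at least $1/2$. Choosing each $\omega_u$ among them gives $2^{dN^D}$ encoders $\tau f_\omega$ that are pairwise at least $\tau/(4N)$ apart. This proves the last inequality. The case $d=\infty$ follows by inclusion. ∎

### C.3 Proof of Theorem 3.2: Minimax Representation Error

**Part (i).** Let $\mathcal C$ be the net, of radius $\epsilon=n^{-1/(D_{\mathcal G}+2)}$. Theorem 3.1 gives $\log|\mathcal C|\le Cn\epsilon^2$. Put

$$X_g=\Phi_g-\Phi_P=-2(g-P)(s,a,s')+\int(g-P)(g+P)\,d\nu .$$

Then $\mathbb EX_g=\mathcal L(g)$ and $|X_g|\le5B_g^2$. Bounding the first term with $P\le B_g$ and the second with Cauchy–Schwarz gives

$$\mathbb EX_g^2\le8B_g\mathcal L(g)+8B_g^2\mathcal L(g)\le16B_g^2\mathcal L(g).$$

Set $u=8B_g^2\log(2|\mathcal C|/\delta)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the empirical means satisfy

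$$|\bar X_g-\mathcal L(g)|\le2\sqrt{u\mathcal L(g)}+u\qquad\text{for all }g\in\mathcal C.$$

For any $g_0\in\mathcal C$ we have $\bar X_{\hat g}\le\bar X_{g_0}$, and hence

$$\bigl(\sqrt{\mathcal L(\hat g)}-\sqrt u\bigr)^2\le\bigl(\sqrt{\mathcal L(g_0)}+\sqrt u\bigr)^2+2u.$$

Therefore $\sqrt{\mathcal L(\hat g)}\le\sqrt{\mathcal L(g_0)}+4\sqrt u$. The best $g_0$ satisfies $\sqrt{\mathcal L(g_0)}\le\inf_{\mathcal G}\sqrt{\mathcal L}+\epsilon$, which proves (i).

**Part (ii).** With $x$ as in Appendix C.2 and $\omega_u\in\{0,1\}$, let

$$P_\omega(s'|s,a)=1+\tau^3f_\omega(x)\,(s'_1-\tfrac12).$$

These are transition densities bounded below by $1/2$. Take $m=(1,\tau(s'_1-\frac12))$. In the factored case the other two encoders are $(1,\tau f_\omega)$ and $(1,\tau)$. In the joint case take $\varphi=(1,\tau^2f_\omega)$. So $P_\omega\in\mathcal G$.

Changing one bit $\omega_u$ changes the kernel only for $x\in u$, by squared $L_2$ distance $c_1N^{-D_{\mathcal G}-2}$, where $c_1\in(0,1/4]$ is a constant. The Kullback–Leibler divergence per sample is at most the $\chi^2$ divergence, and so at most $2c_1N^{-D_{\mathcal G}-2}$.

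Take $N=\lceil n^{1/(D_{\mathcal G}+2)}\rceil$. By Pinsker's inequality, neighboring $n$-sample laws are within total variation $1/2$. The risk is a sum over the subcubes $u$. Under a uniform prior on $\omega$, the two-point testing bound shows that each subcube contributes at least $cN^{-D_{\mathcal G}-2}$ in expectation; this is Assouad's argument [Tsybakov, 2009]. Summing over the $N^{D_{\mathcal G}}$ subcubes gives $cN^{-2}$. ∎

### C.4 Proof of Theorem 3.3(i): Regret of Anchored Chaining

Aggregating a signed measure over cells does not increase its $L_1$ norm. Hence every $F_k$ satisfies (1) and (2) in $\|\cdot\|_1$.

Since $0\le V_{h+1}^*\le H-1$, the function $Q_h^*$ satisfies (1) and (2) with constant $\lambda H$. In particular, $V_h^*$ is $\lambda H$-Lipschitz and (3) holds. In every table, $\zeta\le2^{-J_*}\le2^{-\ell}$.

**The good event.** Suppose link $j$ is probed at state $x$. Given the history before the coin toss and the transition, the appended vector has mean

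$$F_k(x,a_0^\circ)\quad(j=0),\qquad F_k(x,a_j^\circ)-F_k(x,a_{j-1}^\circ)\quad(j\ge1).\tag{7}$$

Call a full link *accurate* if its average is within $2^{-\ell}$, in $\|\cdot\|_1$, of the average of these conditional means. Let $G_t$ be the event that every link that is full at the start of episode $t$ is accurate. This event is determined before episode $t$. Full links never change, so $G_{t+1}\subseteq G_t$.

**Lemma C.2 (Concentration).** *For every $t\le K$, $\Pr(G_t^c)\le1/K$.*

*Proof.* Fix a link and a sign vector. The inner product of the sign vector with an appended vector lies in $[-2,2]$. After centering, these inner products form a martingale difference sequence along the successive probes of the link. Extend the sequence by zeros if the link is never filled.

By the Azuma–Hoeffding inequality, the average of the $n_{J,k}$ terms exceeds $2^{-\ell}$ with probability at most

$$\exp(-n_{J,k}4^{-\ell}/8)=\exp(-\iota2^{kd_s}).$$

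There are at most $2^{2^{kd_s}}$ sign vectors. So the link becomes full and inaccurate with probability at most $e^{1-\iota}$.

The number of links in one table is at most

$$\sum_{j=0}^\ell2^{(\ell-j+1)d_s+jd_a}\le(\ell+1)2^{(\ell+1)D}.\tag{8}$$

Since $2^{J_*D}\le K$, there are at most $2^DHK(J_*+1)^3$ links in all. A union bound and the definition of $\iota$ finish the proof. ∎

**Lemma C.3 (Backup error).** *On $G_t$, if $(s,a)$ is $(h,J)$-known at the start of episode $t$, then for every $\lambda H$-Lipschitz function $V$,*

$$|\widehat{\mathcal T}_{h,J}V(s,a)-\mathcal TV(s,a)|\le b_J.$$

*Proof.* Fix $k$. For $j\ge1$, every state $x$ at which link $j$ of $(s,a)$ was probed satisfies $|x-s|\le2^{-(\ell-j+1)}$. The two anchors of this link never change and both lie in $A_{j-1}(a)$, so they are at most $2^{-(j-1)}$ apart. By (2), replacing $x$ by $s$ in (7) changes the mean by at most $\lambda2^{-\ell}$. For $j=0$, the same bound follows from (1).

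With $x=s$, the expressions (7) sum over $j$ to $F_k(s,a_\ell^\circ)$. This is within $\lambda2^{-\ell}$ of $F_k(s,a)$. Hence

$$\|\widehat F_k(s,a)-F_k(s,a)\|_1\le\bigl((\ell+1)(1+\lambda)+\lambda\bigr)2^{-\ell}\le3\lambda(J+1)2^{k-J}.$$

The function $\sum_{k\le J}\delta_kV$ is uniformly within $\lambda H2^{-J}$ of $V$. For $k\ge1$ we have $\|\delta_kV\|_\infty\le2\lambda H2^{-k}$ and $\mathbb E[\delta_kV(s')\mid s,a]=\langle\delta_kV,F_k(s,a)\rangle$. The backup error is therefore at most

$$\bigl(3\lambda(J+1)+6\lambda^2HJ(J+1)+\lambda H\bigr)2^{-J}\le6\lambda^2H(J+1)^22^{-J}\le b_J.\qquad∎$$

The lemma holds for all such $V$ at once, so it applies to the data-dependent functions $\overline V_h$ and $\underline V_h$. These are $\lambda H$-Lipschitz by construction.

**Lemma C.4 (Certificates).** *On $G_t$, the functions computed in episode $t$ satisfy, for all $h$ and $s$,*

$$\Delta_h(s,a^+)\le W_h(s),\qquad0\le\overline V_h(s)-\underline V_h(s)\le W_h(s).$$

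*Proof.* Suppose $\underline V_{h+1}\le V_{h+1}^*\le\overline V_{h+1}$, which is true for $h=H$. Lemma C.3 and monotonicity of $\mathcal T$ give $\underline Q_h\le Q_h^*\le\overline Q_h$. Because $V_h^*$ is $\lambda H$-Lipschitz, the envelopes then satisfy $\underline V_h\le V_h^*\le\overline V_h$. By backward induction these inequalities hold for all $h$.

Taking $x=s$ in the envelopes gives $\overline V_h(s)\le\overline Q_h(s,a^+)$ and $\underline V_h(s)\ge\underline Q_h(s,a^+)$. Both claims follow. ∎

**Charging the probes.** Give step $h$ of episode $t$ the charge $\kappa_h^t=33Hb\,2^{-\ell}$ if it probes a link in a table with $J-k=\ell$. Set $\kappa_h^t=0$ otherwise.

**Lemma C.5 (Cost of a probe).** *On $G_t$, suppose step $h$ of episode $t$ is in case (c), at state $s$. Then $W_h(s)\le\kappa_h^t$, and the action played has gap at most $\kappa_h^t$.*

*Proof.* First, $W_h(s)\le16Hb_J\le\kappa_h^t$ because $\ell\le J$.

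The action played is an anchor $a^\circ=a^\circ(S_{\ell-j}(s),A_j(a^+))$ for some $j$. It was written in some episode $t'\le t$, with the same $h$ and $J$, as the optimistic action at a state $x\in S_{\ell-j}(s)$. Since $G_t\subseteq G_{t'}$, Lemma C.4 applies in both episodes and gives

$$\Delta_h(x,a^\circ)\le16Hb_J,\qquad\Delta_h(s,a^+)\le16Hb_J.$$

Moreover, $|s-x|\,|a^+-a^\circ|\le2^{-(\ell-j)}2^{-j}=2^{-\ell}$. By (3),

$$\Delta_h(s,a^\circ)\le32Hb_J+\lambda H2^{-\ell}\le33Hb\,2^{-\ell}.\qquad∎$$

**Regret of one episode.** Condition on the history before episode $t$ and on $s_1^t$, and suppose that $G_t$ holds. The tables for step $h$ are modified only at step $h$. Hence $\pi_t$ is a fixed randomized Markov policy. Write $\mathbb E_t$ for expectation under it, and put $W_{H+1}=0$.

In case (b), the definitions of $\overline Q_h$ and $\underline Q_h$, together with Lemmas C.3 and C.4, give

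$$W_h(s)\le\gamma\,\mathbb E\bigl[(\overline V_{h+1}-\underline V_{h+1})(s')\mid s,a^+\bigr]+4b_J\le\mathbb E_t[W_{h+1}(s_{h+1})\mid s_h=s]+\frac{W_h(s)}{2H}.$$

In case (a), $W_h(s)\le8Hb_{J_*}$. In case (c), $W_h(s)\le\kappa_h^t$. Backward induction over the three cases yields

$$W_h(s)\le\Bigl(1-\frac1{2H}\Bigr)^{-(H-h+1)}\Bigl(8Hb_{J_*}+\mathbb E_t\Bigl[\sum_{h'\ge h}\kappa_{h'}^t\ \Big|\ s_h=s\Bigr]\Bigr).$$

The prefactor is at most $2$ by Bernoulli's inequality.

By Lemmas C.4 and C.5, the action $a_h$ actually played satisfies $\Delta_h(s_h,a_h)\le W_h(s_h)+\kappa_h^t$ in every case. Telescoping the Bellman equation gives

$$(V_1^*-V_1^{\pi_t})(s_1^t)=\mathbb E_t\sum_h\gamma^{h-1}\Delta_h(s_h,a_h)\le16H^2b_{J_*}+(2H+1)\,\mathbb E_t\sum_h\kappa_h^t.\tag{9}$$

**Summing the charges.** A link is probed at most $n_{J,k}$ times. By (8), on every sample path,

$$
\begin{aligned}
\sum_{t,h}\kappa_h^t&\le H\sum_{J=1}^{J_*}\ \sum_{k+\ell=J}(\ell+1)2^{(\ell+1)D}\cdot8\iota\,2^{kd_s}4^\ell\cdot33Hb\,2^{-\ell}\\
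&\le C_DH^2b\,\iota\,(J_*+1)\sum_{J=1}^{J_*}2^{JD}\sum_{\ell=0}^J2^\ell\\
&\le C_DH^2b\,\iota\,(J_*+1)\,2^{J_*(D+1)}.
\end{aligned}
$$

The second line uses $\ell D+kd_s\le JD$.

Multiply (9) by $\mathbf 1_{G_t}$, take expectations and sum over $t$. By Lemma C.2, the events $G_t^c$ contribute at most $H$ in total. Thus

$$\mathbb E\,\mathrm{Reg}(K)\le H+16H^2bK2^{-J_*}+C_DH^3b\,\iota\,(J_*+1)2^{J_*(D+1)}.$$

By the definition of $J_*$, we have $2^{J_*}\le K^{1/(D+2)}$ and $2^{-J_*}\le2\max\{\zeta,K^{-1/(D+2)}\}$. Both $\iota$ and $J_*+1$ are at most $C_D\log(2KH)$. Substituting $b=6\lambda^2H(J_*+1)^2$ proves the regret bound. The running time was bounded in Appendix B. ∎

### C.5 Proof of Theorem 3.3(ii): Online Lower Bounds

**Instances.** Put $T=KH$, $N=\lceil T^{1/(D_{\mathcal G}+2)}\rceil+1$ and $\eta=\tau^2/(16N)$. Let $\nu$ be uniform and $P\equiv1$, so that all states are independent and uniform.

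Partition $\mathcal S$ into $M_s$ pieces of equal volume, carrying bumps $\chi_u$. Partition $\mathcal A$ into $M_a\ge2$ pieces, carrying bumps $\xi_v$. For $\theta\in\{1,\dots,M_a\}^{M_s}$, rewards are Bernoulli with mean

$$r_\theta(s,a)=\tfrac12+\eta\sum_u\chi_u(s)\,\xi_{\theta_u}(a).$$

In each case below take $m=(1,0,0)$ and $\theta_r=(\frac12,\frac12,\frac12)$.

- *Joint class.* Use the side-$1/N$ tents in both spaces, and $\varphi=(1,\,2\eta\sum_u\chi_u\xi_{\theta_u},\,0)$. The sum is $4N$-Lipschitz, so $\varphi$ is admissible.
- *Factored class with $D=d_a$.* Take $M_s=1$, $\chi_1\equiv1$, and the side-$1/N$ action tents. The encoders are $\phi_s=(1,\frac\tau4,0)$ and $\phi_a=(1,\frac\tau{2N}\xi_{\theta_1},0)$.
- *Factored class with $D=d_s$.* Use the side-$1/N$ state tents. Let $\xi_1,\xi_2$ be the one-dimensional tents on the two halves of the first action coordinate. The encoders are $\phi_s=(1,\frac\tau{2N}\sum_u\chi_ue_{\theta_u})$ and $\phi_a=(1,\frac\tau4\xi_1,\frac\tau4\xi_2)$, where $e_1,e_2$ is the standard basis of $\mathbb R^2$.

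The factored encoders are admissible by (4). In all cases $M_sM_a\ge N^{D_{\mathcal G}}$, and $\sum_u\int\chi_u$ is a positive constant independent of $N$.

**Information bound.** Let $\hat\pi$ be the first-step rule of the output policy, and define

$$X_{u,v}=\frac{\int\chi_u(s)\,\hat\pi(\text{action piece }v\mid s)\,ds}{\int\chi_u(s)\,ds}\in[0,1].$$

Then $\sum_vX_{u,v}=1$. Fix $u$ and the other coordinates of $\theta$. Let $\mathbb P_v$ be the law of the interaction when $\theta_u=v$, and $\mathbb P_0$ its law when the $u$th term is deleted from $r_\theta$.

Let $N_{u,v}$ count the steps with state in piece $u$ and action in piece $v$, so that $\sum_v\mathbb E_0N_{u,v}=T/M_s$. For $0\le x\le1/4$, the Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+x)\le4x^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le4\eta^2\,\mathbb E_0N_{u,v}$. By Pinsker's and Jensen's inequalities,

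$$\frac1{M_a}\sum_v\mathbb E_vX_{u,v}\le\frac1{M_a}+\sqrt{\frac{2\eta^2T}{M_sM_a}}\le\frac34.$$

**Conclusion.** Transitions do not depend on the action. So at a state $s$ in piece $u$, every action outside piece $\theta_u$ has gap $\eta\chi_u(s)$. The suboptimality of the output policy is therefore at least

$$\eta\sum_u(1-X_{u,\theta_u})\int\chi_u .$$

For uniformly random $\theta$, the expectation of this quantity is at least $c\eta\ge c'T^{-1/(D_{\mathcal G}+2)}$. This proves the first claim. Applying it to the policy of a uniformly chosen episode proves the regret bound. ∎
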